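# Optimality of Subcarrier Pairing Under Source Precoding for Scaled-Unitary Multicarrier Relays With Direct Link in One Phase

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-phase non-regenerative relay can mix its subcarriers, and the source can precode across them. Most designs only pair and scale subcarriers. We study when this is lossless in the presence of a direct link. Suppose that the direct link is used in only one phase, and that the relay matrix is a unitary matrix combined with arbitrary gains on the subcarriers of that phase. We prove that, for every channel and at all powers, no joint choice of source covariance and unitary matrix outperforms time-shared pairing. This gives a single-letter formula for the best rate of such relays. The proof rests on a new water-filling inequality. When the direct link is used in both phases, the statement is false already for two subcarriers with prescribed equal gains.

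For unrestricted relay matrices we prove that pairing, with time sharing allowed, is optimal in four cases:

1. The source is silent in the second phase and does not precode.
2. The source is silent in the second phase, and the relay is limited in total gain instead of power.
3. The direct link is used in one phase, and the powers tend to infinity in a fixed ratio.
4. The criterion is total energy per bit.

The unrestricted problem at general finite powers remains open.

**Index Terms**—Amplify-and-forward, direct link, multicarrier relay system, source precoding, subcarrier pairing, water-filling.

## I. INTRODUCTION

Ma, Liu and Hua [1] study a three-node multicarrier relay system in which the source may transmit in both phases. Their relay forwards each incoming subcarrier on one outgoing subcarrier, and they optimize the powers for a given permutation. They name the matrix version of the problem as a future goal. That version raises a question which comes before any power allocation: is anything lost by using a permutation and independent subcarriers at all?

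Without a direct link nothing is lost, by the diagonalization theorems of [2], [3]. For a frequency-flat channel with an orthogonal relay link, El Gamal, Mohseni and Zahedi [4] reduce linear relaying to scalar relaying. A frequency-selective direct link defeats these arguments, and the tutorial [5] describes joint source and relay design with a direct link as open.

The closest result is due to Dong, Hajiaghayi and Liang [6]. They prove that a permutation is the best unitary matrix for a fixed-gain relay. Their source sends independent symbols with given powers and is silent in the second phase. Taricco [7] proposes a closed-form relay matrix for a white source, but Section IV-B shows that it can be suboptimal even on parallel channels. Within the class of pairings, dual methods based on assignment problems are known; see, e.g., [8]. The single-carrier dual-phase channel is treated in [9].

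Allowing the source to precode creates two difficulties.

- **No common ordering of the subcarriers:** Each subcarrier has both a direct gain and a relay gain. The best permutation is therefore not found by sorting, and the usual majorization arguments do not apply.
- **Coupling through water-filling:** A mixing relay makes the optimal source covariance non-diagonal and can change its rank. The optimized objective is then not a determinant. Determinantal results, such as Fiedler's inequality [10] and the recent case of the Marcus–de Oliveira conjecture in [11], do not directly cover it.

Section II formulates the problem, and Section III gives the inequality that overcomes both difficulties. Section IV treats a direct link in one phase and contains the main result, Theorem 1. Section V shows that Theorem 1 fails for the dual-phase protocol of [1]. It also shows that the scheme of [1] attains the minimum energy per bit among all two-phase linear schemes.

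## II. SYSTEM MODEL AND PROBLEM FORMULATION

A frame has two phases of $N$ subcarriers each. The source sends $x_1,x_2\in\mathbb C^N$ in the two phases, and the relay applies an $N\times N$ matrix $G$:

$$y_1=Ax_1+n_1,\qquad y_r=Bx_1+n_r,\qquad y_2=CGy_r+Dx_2+n_2. \tag{1}$$

The noises are independent standard complex Gaussian vectors. The matrices $A,B,C,D$ are diagonal, with power gains $a_k,d_k\ge0$ and $b_k,c_k>0$. After phase rotations we may take them to be nonnegative. Logarithms are natural, and $^*$ denotes conjugate transpose.

Let $Q$ be the covariance of $(x_1,x_2)$, and let $Q_1$ be that of $x_1$. The whitened channel is

$$H=\begin{bmatrix}A&0\\ Z^{-1/2}CGB&Z^{-1/2}D\end{bmatrix},\qquad Z=I+CGG^*C .$$

Its norm is bounded uniformly in $G$. The rate per frame and the two powers are

$$R=\log\det(I+HQH^*),\qquad P_s=\operatorname{tr}Q,\qquad P_r=\operatorname{tr}G(I+BQ_1B)G^*. \tag{2}$$

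We name the protocols as in [12].

- **Protocol I** uses the direct link in both phases. The system of [1] is the case $A=D$.
- **Protocol II** has $D=0$: the source is silent in the second phase.
- **Protocol III** has $A=0$: the source transmits in both phases, but the destination listens only in the second.

A *pairing scheme* has a permutation $\pi$ such that $G$ vanishes outside the entries $(\pi(k),k)$ and the $N$ pairs $(x_{1,k},x_{2,\pi(k)})$ are independent.

The scheme of [1] is a pairing scheme that repeats one symbol on each pair. Let the pair have gains $a,b,c,d$, source powers $p,p_2$ and relay amplitude $g$. Its SNR is

$$ap+\frac{(\sqrt{bcp}\,g+\sqrt{dp_2})^2}{1+cg^2}. \tag{3}$$

Fix the total second-phase power $q=p_2+g^2(1+bp)>0$. The denominator in (3) then equals $p_2/q+\big(c+(1+bp)/q\big)g^2$. By the Cauchy–Schwarz inequality, the maximum of (3) is

$$\operatorname{snr}(a,b,c,d;p,q)=ap+dq+\frac{bp\cdot cq}{1+bp+cq}. \tag{4}$$

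This formula also holds for $q=0$.

Let $\mathcal G$ be a class of pairing relay matrices. Consider all triples $(r,p,q)$ such that some pairing scheme with $G\in\mathcal G$ has $R\ge r$, $P_s\le p$ and $P_r\le q$. Their closed convex hull is the *time-sharing region* of $\mathcal G$. We say that $(Q,G)$ is *matched by* $\mathcal G$ if its triple $(R,P_s,P_r)$ lies in this region. When $\mathcal G$ contains all pairing matrices, $\mathcal C(p,q)$ denotes the largest rate in the region at powers $(p,q)$.

Define the water-filling function

$$\varphi(\sigma)=\max_{p\ge0}\,[\log(1+\sigma p)-p]=\begin{cases}\log\sigma-1+1/\sigma,&\sigma>1,\\0,&0\le\sigma\le1.\end{cases}$$

For $\lambda,\mu>0$, put $\Omega=\operatorname{diag}(\lambda I+\mu BG^*GB,\ \lambda I)$. Water-filling gives

$$L(G):=\max_{Q\succeq0}\,[R-\lambda P_s-\mu P_r]=\operatorname{tr}\varphi(H\Omega^{-1}H^*)-\mu\operatorname{tr}G^*G. \tag{5}$$

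**Lemma 1:** The pair $(Q,G)$ is matched by $\mathcal G$ for every $Q$ if and only if $L(G)\le\sup_{G'\in\mathcal G}L(G')$ for all $\lambda,\mu>0$.

The proof is in Appendix A.

## III. A WATER-FILLING INEQUALITY

For $t\ge0$, let $s(t)\in(0,1]$ solve $s-1-\log s=t$. Thus $\varphi(\sigma)\le t$ if and only if $\sigma\le1/s(t)$.

**Lemma 2:** Let $\nu_1,\dots,\nu_N\ge0$, and put $S(r)=\operatorname{diag}\big(s(\nu_k+r)\big)$. For all $x_1,\dots,x_m\in\mathbb C^N$ and $r_1,\dots,r_m\ge0$,

$$\log\det\Big(I+\sum_l x_lx_l^*\Big)\le\sum_k\nu_k+\sum_l\big(r_l+x_l^*S(r_l)x_l\big). \tag{6}$$

The proof is in Appendix B. One may read $\nu_k$ as the price of subcarrier $k$ and $r_l$ as the price of stream $l$. The power cost $s(\nu_k+r_l)$ is the one at which stream $l$ exactly breaks even on subcarrier $k$. The lemma says that spreading and superposing the streams cannot then make a profit.

**Proposition 1:** Let $E,F,\Theta$ be nonnegative diagonal matrices, and let $W\succ0$ have eigenvalues $w_1,\dots,w_N$. Put

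$$M(W)=E+F(W+\Theta)^{-1}F,\qquad m_k(w)=E_{kk}+\frac{F_{kk}^2}{w+\Theta_{kk}}.$$

Then

$$\operatorname{tr}\varphi\big(M(W)\big)\le\max_\pi\sum_k\varphi\big(m_k(w_{\pi(k)})\big). \tag{7}$$

The proof is in Appendix C. No relation between the orderings of $E$, $F$ and $\Theta$ is assumed.

Apply (7) to $tM(W)$ and let $t\to\infty$. This gives the determinantal limit

$$\det M(W)\le\max_\pi\prod_k m_k(w_{\pi(k)}), \tag{8}$$

first for $E\succ0$ and then in general by continuity. Inequality (8) belongs to the same family as the results of [10], [11]. Source precoding at finite power needs the full strength of (7).

## IV. DIRECT LINK IN ONE PHASE

### A. Scaled-Unitary Relays With Arbitrary Source Precoding

**Theorem 1 (Optimality of Pairing):** Let $\Gamma$ be nonnegative diagonal and $U$ unitary. Take $G=U\Gamma$ in Protocol II, or $G=\Gamma U$ in Protocol III. Then for every source covariance $Q$, the pair $(Q,G)$ is matched by the $N!$ relay matrices obtained on replacing $U$ with a permutation matrix.

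The proof is in Appendix D. The theorem holds for all channel gains, all relay gains and all powers. The fixed-gain unitary relay of [6] is the case $\Gamma=gI$. In Protocol III the covariance $Q$ may correlate every first-phase subcarrier with every second-phase subcarrier.

**Corollary 1 (Single-Letter Rate):** Let the source and the relay process any number of frames jointly. Restrict the relay matrix only to have orthogonal columns in Protocol II, or orthogonal rows in Protocol III. For average powers $P_s,P_r>0$, the supremum of the rate per frame is

$$\mathcal C(P_s,P_r)=\inf_{\lambda,\mu>0}\Big[\lambda P_s+\mu P_r+\max_\pi\sum_k\ell_{k\pi(k)}\Big], \tag{9}$$

where

$$\ell_{kl}=\max_{p,q\ge0}\Big[\log\Big(1+\operatorname{snr}\big(\tfrac{a_k}{\lambda},\tfrac{b_k}{\lambda},\tfrac{c_l}{\mu},\tfrac{d_l}{\lambda};p,q\big)\Big)-p-q\Big].$$

The proof is also in Appendix D. Formula (9) is a convex minimization in two variables. Each evaluation requires one $N\times N$ assignment problem.

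### B. Arbitrary Relay Matrices

**Theorem 2:** Consider Protocol II with an arbitrary relay matrix $G$.

1. If $Q_1$ is diagonal, then a single pairing scheme with the same $Q_1$ has at least the same rate and at most the same relay power. No time sharing is needed.
2. Replace $P_r$ throughout by the total gain $\operatorname{tr}G^*G$. Then every pair $(Q,G)$ is matched by the class of all pairing matrices.

The proof is in Appendix E. Part 1 removes both the fixed-gain and the unitary restriction from the structural result of [6].

The best permutation in Part 1 depends on the relay power. Take $Q_1=I$, $(a_1,b_1)=(0,1)$, $(a_2,b_2)=(1,4)$ and $(c_1,c_2)=(2,1)$. The rate of pair $(k,l)$ is concave in its relay power, with slope $c_lb_k/[(1+a_k)(1+b_k)]$ at zero.

The matrix in [7, Theorem 1] sorts the inputs by $b_k/(1+a_k+b_k)$, so it sends input 2 to output 1. It therefore gains at most $0.8P_r$ over direct transmission. Sending input 1 to output 1 gains $(1-o(1))P_r$ as $P_r\to0$.

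### C. Arbitrary Source and Relay Matrices at Large Power

**Theorem 3 (Asymptotic Optimality):** Consider Protocol II or III, and fix the channel and $\rho_s,\rho_r>0$. Let $R^\star(P)$ be the supremum of $R$ over all $Q$ and $G$ with $P_s\le\rho_sP$ and $P_r\le\rho_rP$. Then

$$\limsup_{P\to\infty}\,\big[R^\star(P)-\mathcal C(\rho_sP,\rho_rP)\big]\le0 .$$

The proof is in Appendix F.

## V. DIRECT LINK IN BOTH PHASES

### A. Mixing Can Beat Pairing

**Theorem 4 (Failure of Theorem 1 in Protocol I):** Take $N=2$ and

$$(a_1,a_2)=(d_1,d_2)=(1+4\delta,\,1+10\delta),\qquad (b_1,b_2)=(c_1,c_2)=(4\delta,\,5\delta).$$

Let

$$G=U_0=\frac15\begin{bmatrix}4&3\\3&-4\end{bmatrix}.$$

For every sufficiently small $\delta>0$, there is a covariance $Q$ such that $(Q,U_0)$ is not matched by the two permutation matrices.

The proof is in Appendix G. The direct link is the same in both phases, as in [1]. The advantage of mixing in this example is small, and the comparison keeps the relay gains equal to one.

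For the fixed-gain unitary relay, Theorems 1 and 4 settle the question. Under source precoding, time-shared pairing is optimal on all channels in Protocols II and III, but not in Protocol I.

### B. Minimum Energy per Bit

Define

$$\eta=\max_{k,l}\ \sup_{p,q\ge0,\ p+q>0}\frac{\log\big(1+\operatorname{snr}(a_k,b_k,c_l,d_l;p,q)\big)}{p+q}.$$

**Theorem 5:** In every protocol, and for joint processing of any number of frames, all $Q$ and $G$ satisfy

$$R\le\eta\,(P_s+P_r).$$

Hence the infimum of total energy per bit over two-phase linear schemes is $(\log2)/\eta$. It is approached by the repetition scheme of [1] on one pair of subcarriers.

The proof is in Appendix H. If the supremum defining $\eta$ is attained at $(p^\star,q^\star)$, then transmitting in bursts achieves the rate $\eta P$ at every total power $P\le p^\star+q^\star$. In that range the best linear rate is known exactly.

## VI. CONCLUSION

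When the direct link is used in one phase, joint source precoding and scaled-unitary relaying give no gain over time-shared pairing. The resulting rate is computed by an assignment problem. With prescribed relay gains, using the direct link in both phases can destroy this property.

We have not settled the fully unrestricted problem at general finite powers. Two questions remain open. The first is whether a non-diagonal $Q_1$ together with a non-diagonal $G^*G$ can help in Protocol II, along with the analogous question in Protocol III. The second is whether mixing can beat pairing in Protocol I once the gains of the pairing are also optimized.

## APPENDIX

### A. Proof of Lemma 1

Suppose that $G'$ is a pairing matrix. Then $H$ and $\Omega$ split into $N$ blocks, one for each pair. The maximum in (5) is therefore attained by a pairing scheme.

It follows that the supremum of $r-\lambda p-\mu q$ over the time-sharing region is $\sup_{G'\in\mathcal G}L(G')$. This proves necessity, on taking $Q$ to attain $L(G)$.

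The rate is at most a constant times $P_s$. Hence the region is the hypograph of a closed, proper, concave and nondecreasing function of $(p,q)$. By conjugate duality [13, Sec. 12], this function equals

$$\inf_{\lambda,\mu>0}\Big[\lambda p+\mu q+\sup_{G'\in\mathcal G}L(G')\Big]. \tag{10}$$

Zero multipliers may be omitted because the supremum is nonincreasing in $\lambda$ and $\mu$. Since $R-\lambda P_s-\mu P_r\le L(G)$, sufficiency follows. ∎

### B. Proof of Lemma 2

By continuity, assume that all $\nu_k>0$. Then $S(r)\prec I$. Let $f(z)=z-1-\log z$, and define

$$\chi_r(z)=\begin{cases}r,&0<z\le s(r),\\ f(z),&s(r)\le z\le1,\\0,&z\ge1.\end{cases}$$

This function is nonincreasing in $z$, takes values in $[0,r]$, and satisfies $\chi_r\le f$.

For $\Sigma\succeq I$, let $z_1,\dots,z_N$ be the eigenvalues of $Y=S(r)^{1/2}\Sigma S(r)^{1/2}$. Put

$$\Psi(r,\Sigma)=\sum_i\big[f(z_i)-\chi_r(z_i)\big]\ge0 .$$

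Note that $\Psi(0,I)=\sum_k\nu_k$.

*1) Adding one vector.* We have

$$\sum_i f(z_i)=\operatorname{tr}S\Sigma-N-\log\det S-\log\det\Sigma .$$

Replace $\Sigma$ by $\Sigma+xx^*$. In increasing order, the new eigenvalues satisfy $z_i\le z_i'\le z_{i+1}$ for $i<N$. Therefore

$$\sum_i\chi_r(z_i)-\sum_i\chi_r(z_i')\le\chi_r(z_1)\le r .$$

Combining these two facts gives

$$\Psi(r,\Sigma+xx^*)-\Psi(r,\Sigma)\le r+x^*S(r)x-\log\frac{\det(\Sigma+xx^*)}{\det\Sigma}. \tag{11}$$

*2) Raising the price.* We show that $\Psi(r,\Sigma)$ is nonincreasing in $r$. By Rellich's theorem [14, Ch. II], the eigenvalues $z_i$ and orthonormal eigenvectors $u_i$ of $Y$ can be chosen analytic in $r$. Define

$$\mathcal L=\{i:z_i<s(r)\},\qquad \mathcal H=\{i:z_i>1\}.$$

These sets are locally constant outside a discrete set of values $r>0$. Since $\Psi$ is continuous, it suffices to differentiate at the other values.

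From $s'/s=-1/(1-s)$ we obtain

$$\frac{dz_i}{dr}=-z_i\,u_i^*(I-S)^{-1}u_i,\qquad \frac{df(z_i)}{dr}=(1-z_i)\,u_i^*(I-S)^{-1}u_i .$$

Indices outside $\mathcal L\cup\mathcal H$ contribute nothing to $\Psi$. Hence

$$\frac{\partial\Psi}{\partial r}=\operatorname{tr}\big[(I-S)^{-1}X\big]-|\mathcal L|,\qquad X=\sum_{i\in\mathcal L\cup\mathcal H}(1-z_i)u_iu_i^* .$$

The terms omitted from $X$ have $1-z_i\ge0$, so $X\preceq I-Y$. Also $Y\succeq S$, because $\Sigma\succeq I$. Thus $X\preceq I-S$.

The matrix $X$ has exactly $|\mathcal L|$ positive eigenvalues. By Sylvester's law of inertia, so does $(I-S)^{-1/2}X(I-S)^{-1/2}$, and each of them is at most one. Its trace is therefore at most $|\mathcal L|$. This gives $\partial\Psi/\partial r\le0$.

*3) Conclusion.* Order the vectors so that $r_1\le\dots\le r_m$. Start from $(r,\Sigma)=(0,I)$. For $l=1,\dots,m$, first raise $r$ to $r_l$ and then add $x_lx_l^*$ to $\Sigma$. Step 2 and (11) give

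$$0\le\Psi\Big(r_m,\,I+\sum_lx_lx_l^*\Big)\le\sum_k\nu_k+\sum_l\big(r_l+x_l^*S(r_l)x_l\big)-\log\det\Big(I+\sum_lx_lx_l^*\Big).$$

This is (6). ∎

### C. Proof of Proposition 1

By continuity, assume that $E\succ0$. Order the eigenvalues so that $w_1\le\dots\le w_N$.

The weights $\varphi(m_k(w_l))$ are nonnegative. By Egerváry's duality theorem for the assignment problem [15, Ch. 17], there are $\nu_k,r_l\ge0$ such that

$$\varphi\big(m_k(w_l)\big)\le\nu_k+r_l\quad\text{for all }k,l,$$

and $\sum_k\nu_k+\sum_lr_l$ equals the right side of (7). In the notation of Lemma 2, these inequalities say that

$$M(w_lI)^{-1}\succeq S(r_l).$$

Obtain $W_l$ from $W$ by raising its eigenvalues $w_1,\dots,w_{l-1}$ to $w_l$. Then $W_l\succeq w_lI$, so $M(W_l)\preceq M(w_lI)$.

The difference $W_l-W$ has rank at most $l-1$. Inversion preserves the rank of a difference, so $M(W)^{-1}-M(W_l)^{-1}$ also has rank at most $l-1$. Its kernel $\mathcal V_l$ has dimension at least $N-l+1$, and

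$$x^*M(W)^{-1}x=x^*M(W_l)^{-1}x\ge x^*S(r_l)x\qquad(x\in\mathcal V_l). \tag{12}$$

By water-filling, there is a matrix $K\succeq0$ with

$$\operatorname{tr}\varphi\big(M(W)\big)=\log\det(I+K)-\operatorname{tr}M(W)^{-1}K .$$

Choose orthonormal vectors $e_N,e_{N-1},\dots,e_1$, in this order, such that $x_l:=K^{1/2}e_l\in\mathcal V_l$. This is possible because the preimage of $\mathcal V_l$ has dimension at least $N-l+1$, while only $N-l$ vectors have been chosen before $e_l$.

Then $K=\sum_lx_lx_l^*$. By (12) and Lemma 2,

$$\operatorname{tr}\varphi\big(M(W)\big)\le\log\det\Big(I+\sum_lx_lx_l^*\Big)-\sum_lx_l^*S(r_l)x_l\le\sum_k\nu_k+\sum_lr_l .\qquad∎$$

### D. Proofs of Theorem 1 and Corollary 1

Fix $\lambda,\mu>0$. The term $\operatorname{tr}G^*G=\operatorname{tr}\Gamma^2$ in (5) does not depend on $U$.

*Protocol II.* The matrix $\Omega_1=\lambda I+\mu\Gamma^2B^2$ is diagonal. Moreover,

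$$G^*CZ^{-1}CG=G^*(C^{-2}+GG^*)^{-1}G=\Gamma\,(U^*C^{-2}U+\Gamma^2)^{-1}\Gamma .$$

Hence $H\Omega^{-1}H^*$ has the same nonzero eigenvalues as $M(W)$ with

$$E=A^2\Omega_1^{-1},\qquad F=\Gamma B\Omega_1^{-1/2},\qquad\Theta=\Gamma^2,\qquad W=U^*C^{-2}U .$$

*Protocol III.* Now $Z=I+C^2\Gamma^2$ is diagonal. The only nonzero block of $H\Omega^{-1}H^*$ is

$$Z^{-1/2}\Big[\lambda^{-1}D^2+C\Gamma\,(\lambda UB^{-2}U^*+\mu\Gamma^2)^{-1}\Gamma C\Big]Z^{-1/2}.$$

This is $M(W)$ with

$$E=\lambda^{-1}D^2Z^{-1},\qquad F=C\Gamma Z^{-1/2},\qquad\Theta=\mu\Gamma^2,\qquad W=\lambda UB^{-2}U^* .$$

In both protocols, $U$ enters only through the eigenvectors of $W$. Permutation matrices $U$ produce every diagonal arrangement of its eigenvalues. By Proposition 1, $L$ is therefore maximized by a permutation matrix. Lemma 1 now proves Theorem 1.

For the corollary, note that the channel of one pair has rank at most one in these protocols. One symbol per pair is therefore optimal. Replace its powers by $p=\lambda p_1$ and $q=\lambda p_2+\mu P_r$, where $p_1,p_2,P_r$ are the source and relay powers spent on that pair. By (4), the best Lagrangian value of pair $(k,l)$ is $\ell_{kl}$. Hence (10) gives (9).

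A block of $n$ frames is a system of the form (1) with $nN$ subcarriers. A matrix with orthogonal columns has the form $U\Gamma$, and one with orthogonal rows has the form $\Gamma U$. So Theorem 1 applies to the block. By Birkhoff's theorem, the assignment value of the block is $n\max_\pi\sum_k\ell_{k\pi(k)}$. This proves the converse.

Time sharing between pairing schemes uses block-diagonal relay matrices of the permitted kind. It approaches $\mathcal C(P_s,P_r)$, because a finite concave function is continuous on the open quadrant. ∎

### E. Proof of Theorem 2

Label the outputs so that $c_1\ge\dots\ge c_N$. For any matrix $X$, let $\gamma_1\ge\dots\ge\gamma_N$ be the eigenvalues of $X^*C^2X$. The trace rearrangement inequality gives

$$\operatorname{tr}XX^*=\operatorname{tr}C^{-2}(CXX^*C)\ge\sum_l\gamma_l/c_l . \tag{13}$$

We argue for invertible $G$. The resulting bounds extend to singular $G$ by continuity. For invertible $G$,

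$$T:=G^*CZ^{-1}CG=\big(I+(G^*C^2G)^{-1}\big)^{-1}.$$

*Part 1.* Put $\Phi=I+B^2Q_1$, $X=G\Phi^{1/2}$ and $W=(X^*C^2X)^{-1}$. Then $P_r=\operatorname{tr}XX^*$ and

$$T=\Phi^{-1/2}(W+\Phi^{-1})^{-1}\Phi^{-1/2}.$$

Consequently $R=\log\det M(W)$, with $E=I+A^2Q_1$, $F^2=B^2Q_1\Phi^{-1}$ and $\Theta=\Phi^{-1}$.

Write $Q_1=\operatorname{diag}(p_k)$. By (8),

$$R\le\max_\pi\sum_k\log\Big(1+a_kp_k+\frac{b_kp_k\,\gamma_{\pi(k)}}{1+b_kp_k+\gamma_{\pi(k)}}\Big).$$

By (4), the right side is the rate of a pairing scheme that spends relay power $\gamma_l/c_l$ on output $l$. By (13), its total relay power is at most $P_r$.

*Part 2.* The Lagrangian is now

$$L(G)=\operatorname{tr}\varphi\big(\lambda^{-1}(A^2+BTB)\big)-\mu\operatorname{tr}G^*G .$$

Take $X=G$ and $W=(G^*C^2G)^{-1}$, so that $T=(W+I)^{-1}$. Apply (7) to the first term and (13) to the second. The resulting bound is the Lagrangian of a pairing with squared amplitude $\gamma_l/c_l$ on output $l$. Lemma 1, whose proof is unchanged for this cost, finishes the argument. ∎

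### F. Proof of Theorem 3

In both protocols $H$ has rank at most $N$. Let $R^\infty$ be the sum of the logarithms of the $N$ largest eigenvalues of $HQH^*$. Let $P_r^\infty=\operatorname{tr}GBQ_1BG^*$. Then

$$\sup_Q\,[R^\infty-\lambda P_s-\mu P_r^\infty]=\log\Delta(G)-N,$$

where $\Delta(G)$ is the product of the $N$ largest eigenvalues of $H\Omega^{-1}H^*$.

*1) Pairing maximizes $\Delta$.* In Protocol II,

$$\Delta(G)=\frac{\det(A^2+BTB)}{\det(\lambda I+\mu BG^*GB)}. \tag{14}$$

By continuity, assume that $G$ is invertible. Put $X=GB$, and use $c_l$ and $\gamma_l$ as in Appendix E. Then $BTB=\big(B^{-2}+(X^*C^2X)^{-1}\big)^{-1}$. By (8), the numerator of (14) is at most

$$\prod_k\Big(a_k+\frac{b_k\gamma_{\pi(k)}}{b_k+\gamma_{\pi(k)}}\Big)$$

for some $\pi$.

Fiedler's inequality [10] states that the determinant of a sum of two positive semidefinite matrices is at least the product of the sums of their equally ordered eigenvalues. Hence the denominator of (14) satisfies

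$$\frac{\det(\lambda C^2+\mu CXX^*C)}{\det C^2}\ge\prod_l\Big(\lambda+\frac{\mu\gamma_l}{c_l}\Big).$$

The pairing $\pi$ with squared amplitudes $\gamma_{\pi(k)}/(b_kc_{\pi(k)})$ attains both bounds.

In Protocol III,

$$\Delta(G)=\mu^{-N}\,\frac{\det\Big(\frac\mu\lambda D^2+CG\big(\frac\lambda\mu B^{-2}+G^*G\big)^{-1}G^*C\Big)}{\det(I+CGG^*C)} .$$

Apart from the factor $\mu^{-N}$, this is (14) with unit multipliers and with $(A,B,C,G)$ replaced by $\big(\sqrt{\mu/\lambda}\,D,\ C,\ \sqrt{\mu/\lambda}\,B,\ G^*\big)$. The same conclusion follows.

*2) Upper bound.* Let $c^\infty(p,q)$ be the supremum of $R^\infty$ over time-shared pairing schemes whose averages of $P_s$ and $P_r^\infty$ are at most $p$ and $q$. This function is finite and concave on the open quadrant. It is therefore continuous there and has a dual representation as in (10). Put $c_0=c^\infty(\rho_s,\rho_r)$.

Step 1, applied to $(Q/P,G)$, shows that every feasible pair satisfies $R^\infty\le N\log P+c_0$.

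The eigenvalues of $HQH^*$ are $O(P)$, uniformly over feasible pairs. If $R\ge N\log P+c_0$ and $P$ is large, all $N$ of them must therefore exceed a fixed positive multiple of $P$. In that case $R=R^\infty+O(1/P)$. Hence

$$R^\star(P)\le N\log P+c_0+O(1/P).$$

*3) Lower bound.* Given $\epsilon>0$, choose a finite time sharing of pairings with average $R^\infty\ge c_0-\epsilon$, average $P_s\le\rho_s$, and average $P_r^\infty<\rho_r$. Multiply its covariances by $P$.

The noise part $\operatorname{tr}G^*G$ of the relay power stays constant, so the scheme is feasible for large $P$. Since $R\ge R^\infty$,

$$\mathcal C(\rho_sP,\rho_rP)\ge N\log P+c_0-\epsilon .$$

Letting $\epsilon\to0$ completes the proof. ∎

### G. Proof of Theorem 4

Take $\lambda=\mu=1$. Let $G=U$ be real, symmetric and orthogonal, so that $Z=I+C^2$ and $\Omega=\operatorname{diag}(I+B^2,I)$. Put $\alpha=\operatorname{diag}(0,5)$ and $\beta=\operatorname{diag}(4,5)$. Then

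$$\Omega^{-1/2}H^*H\Omega^{-1/2}=I+\delta\begin{bmatrix}\alpha&V\\V&\alpha\end{bmatrix}+O(\delta^2),\qquad V=\beta^{1/2}U\beta^{1/2}.$$

The eigenvalues of the bracketed matrix are those of $\alpha+V$ and $\alpha-V$. Let $J(U)$ be the sum of the squares of the positive ones.

We have $\varphi(1+x)=\frac12\max(x,0)^2+O(|x|^3)$. Thus (5) gives

$$L(U)=-2+\tfrac12\delta^2J(U)+O(\delta^3).$$

The three matrices to be compared give the following values.

- For the identity, the eigenvalues are $4,-4,10,0$. Hence $J=116$.
- For the swap, the only positive eigenvalue is $(5+\sqrt{105})/2$, with multiplicity two. Hence $J=65+5\sqrt{105}<116.25$.
- For $U_0$, the two characteristic polynomials are $z^2-4.2z-4$ and $z^2-5.8z-36$. Their positive roots are $5$ and a number larger than $9.56$. Hence $J>116.39$.

For small $\delta$, the value $L(U_0)$ therefore exceeds the value of both permutations. Lemma 1 gives the claim. ∎

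### H. Proof of Theorem 5

Several frames form a system of the form (1) with the same $\eta$. It therefore suffices to treat one frame.

*1) Reduction to one stream.* Write $x_1=\sum_jv_ju_j$ and $x_2=\sum_jt_ju_j$, where the $u_j$ are independent standard Gaussian symbols. After a unitary change of the symbols, the vectors $Bv_j$ are orthogonal.

Put $\beta_j=\|Bv_j\|^2$ and $e_j=Bv_j/\sqrt{\beta_j}$, with $e_j=0$ if $v_j=0$. Define

$$z_j=Ge_j,\qquad p_j=\|v_j\|^2,\qquad q_j=\|t_j\|^2+(1+\beta_j)\|z_j\|^2 .$$

Then $\sum_j(p_j+q_j)\le P_s+P_r$.

Apply the chain rule to $R=I(u;y_1,y_2)$. In the term for $u_j$, reveal all other symbols and the component of $n_r$ orthogonal to $e_j$. These are independent of $u_j$, so the term cannot decrease. Hence $R\le\sum_j\log(1+\sigma_j)$, where

$$\sigma_j=\|Av_j\|^2+\max_{\|r\|=1}\frac{\big|r^*(\sqrt{\beta_j}\,Cz_j+Dt_j)\big|^2}{1+|r^*Cz_j|^2}.$$

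For the maximizing $r$, put $\bar c=\|Cr\|^2$ and $\bar d=\|Dr\|^2$. Let $\bar a,\bar b$ be the averages of $a_k,b_k$ with weights $|v_{j,k}|^2/p_j$, using any weights if $p_j=0$.

Apply (3) with $g=|r^*Cz_j|/\sqrt{\bar c}\le\|z_j\|$ and $p_2=\|t_j\|^2$. Since (4) is nondecreasing in $q$,

$$\sigma_j\le\operatorname{snr}(\bar a,\bar b,\bar c,\bar d;p_j,q_j).$$

*2) Reduction to one pair.* We show that the averaged gains can be replaced by those of single subcarriers, without lowering the SNR or changing $p+q$.

Let $(\bar a,\bar b)=\sum_k\theta_k(a_k,b_k)$. The case $p=0$ is trivial, so assume $p>0$. Take $(g,p_2)$ attaining (4), and put

$$\tau^2=\frac{p_2}{\bar bp},\qquad \kappa=\frac{(\sqrt{\bar c}\,g+\sqrt{\bar d}\,\tau)^2}{1+\bar cg^2}.$$

The SNR and the total power are then

$$p\sum_k\theta_k(a_k+\kappa b_k)\qquad\text{and}\qquad g^2+p\sum_k\theta_k\big(1+(g^2+\tau^2)b_k\big).$$

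Keep $g$ and $\tau$ fixed. Move all first-phase power to the subcarrier $k$ that maximizes $(a_k+\kappa b_k)/(1+(g^2+\tau^2)b_k)$, and rescale it to preserve the total power. The SNR does not decrease. By (4), it is at most $\operatorname{snr}(a_k,b_k,\bar c,\bar d;p',q')$ for some $p',q'$ with $p'+q'=p+q$.

Formula (4) is symmetric under the exchange $(a,b,p)\leftrightarrow(d,c,q)$. The same argument therefore replaces $(\bar c,\bar d)$ by a single $(c_l,d_l)$.

It follows that $\log(1+\sigma_j)\le\eta(p_j+q_j)$, and summing over $j$ proves the bound. Formula (4) shows that the scheme of [1] approaches equality. ∎
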